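# A Short Regret Analysis of Optimization-Based Ramping Reserve Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Parisio, Li, Dong, and Ding allocate ramping reserve among batteries by a distributed online primal-dual method whose stepsize and damping decay as $t^{-\alpha}$ and $t^{-\beta}$. This paper gives a short, self-contained proof of their dynamic regret theorem, with a better bound. We assume convex costs with bounded subgradients, bounded disturbances, feasible allocation problems, and a connected network with doubly stochastic weights and positive self-weights. For all $\alpha,\beta\in(0,1)$, the regret between two resets of the learning rates is then at most $O(T^{1-\alpha}+T^{\alpha}+V(T))$, where $V(T)$ is the weighted path length of the optimizers. The term $T^\alpha$ disappears when every cost contains the quadratic wear term of the original battery model, and the original theorem follows on its whole parameter range. For general convex costs, the original rate follows when $4\alpha\le1+2\beta$, and an example shows that it fails otherwise. The proof tests the primal update at the new iterate, after which a single potential telescopes.**

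***Index Terms*—Battery Energy Storage System, Distributed Optimization, Dynamic Regret.**

## I. INTRODUCTION

Battery Energy Storage Systems (BESSs) that support frequency regulation must share a changing power request, often without a coordinator. The Optimization-based Ramping Reserve Allocation (ORRA) scheme of Xu *et al.* [1] does this by combining projected gradient steps with a damped multiplier and a consensus tracker of the power imbalance. Its guarantee concerns the dynamic regret $\mathrm{Reg}(T)$. For $0<\alpha\le\beta<1$, Theorem 1 of [1] makes two assertions:

- **(A)** The regret is at most $O(T^{1+2\beta-3\alpha})+O(V(T))$.
- **(B)** The regret is sublinear if $V(T)=o(T)$, $2\beta\le3\alpha$, and $2\beta\le1+\alpha$.

The proof in [1], the only one we know, splits the regret into six sums and imports three consensus estimates from [2] and [3]. Three issues shape that proof and the related literature.

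*1) Multiplier Growth:* Testing the primal update at the old iterate puts the square of the multiplier into the error. Lee and Zavlanos [2] assume that the multipliers are bounded. Li, Yi, and Xie [3] remove this assumption by damping, a device used earlier in [4], at some cost in the rate. In [1], the multiplier bound $O(t^{\beta-\alpha})$ leads to the exponent in (A). The squared multiplier also appears in the recent analysis of Zhou, Wang, and Li [5].

*2) Tracking Error:* The analysis in [1] multiplies the error of the tracker by the multiplier, so it needs a rate for that error. However, the multiplier update is linear, and the error cancels exactly in the network average. It is enough to know that the tracker is bounded.

*3) Order of Updates:* Neely and Yu [6] avoid the squared multiplier by feeding the constraint at the new iterate directly into the dual update. Yi *et al.* [7] and Wang *et al.* [8] obtain regret bounds of order $\sqrt T$, plus a path-length term, for distributed algorithms built in this way. Their theorems do not cover ORRA, whose multiplier receives that constraint value one iteration later.

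Our observation is that this delay costs only one stepsize per iteration. The argument of [6]–[8], which is the closest earlier work, can therefore be carried over to ORRA without changing the algorithm. We also use Zinkevich's treatment of moving comparators [9], and we let the damping pay for the changing dual weights as in [7], [10]. Under the model of Section II and the network and boundedness assumptions of Section III, the contributions are as follows:

- One telescoping inequality bounds the regret by $O(T^{1-\alpha}+T^\alpha+V(T))$. No result is imported, and no relation between $\alpha$ and $\beta$ is needed. Assertion (B) follows without its two parameter conditions.
- With the quadratic wear cost of [1], the same inequality gives $O(T^{1-\alpha}+V(T))$. This implies (A) for all $0<\alpha\le\beta<1$.
- For general convex costs, (A) follows when $4\alpha\le1+2\beta$. We show that it is false for the remaining parameters.

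Section II states the model, and Section III gives the algorithm and the proof. Section IV contains two examples that delimit the result, and Section V concludes. Two elementary lemmas are proved in the Appendix.

## II. PROBLEM FORMULATION

### A. BESS Model

There are $N$ batteries. Battery $i$ discharges at power $d_i$ or charges at power $c_i$, but never does both. Its decision $u_i=(d_i,-c_i)^\top$ thus belongs to

$$U_i=\{(d,-c)^\top:\ 0\le d\le\bar d_i,\ \ 0\le c\le\bar c_i,\ \ dc=0\}.$$

At iteration $t$, the operating mode and the state-of-charge limits confine the decision to a nonempty closed convex set $\Omega_{i,t}\subseteq U_i$. We use nothing else about these sets. Let $\Omega_t=\prod_i\Omega_{i,t}$, and let $D$ be the diameter of $\prod_iU_i$. Norms are Euclidean, and $\mathbf 1=(1,1)^\top$.

### B. Cost Model

The local costs have the form

$$f_{i,t}(u_i)=\varphi_{i,t}(u_i)+\theta_i(\mathbf 1^\top u_i)^2,\qquad \theta:=\min_i\theta_i\ge0, \tag{1}$$

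with $\varphi_{i,t}$ convex. In [1], the first term is the aging cost, taken there to be convex, and the second is the power wear, so that $\theta>0$. Setting every $\theta_i=0$ admits arbitrary convex costs.

For $u,v\in U_i$, the two coordinates of $u-v$ never have opposite signs, so $|\mathbf 1^\top(u-v)|\ge\|u-v\|$. Hence every subgradient $g\in\partial f_{i,t}(u)$ satisfies

$$f_{i,t}(u)-f_{i,t}(v)+\theta\|u-v\|^2\le\langle g,u-v\rangle. \tag{2}$$

### C. Optimization Problem Formulation

Let $a_{i,t}$ be the area injection error assigned to battery $i$, and put $h_{i,t}(u_i)=\mathbf 1^\top u_i+a_{i,t}$. The allocation problem at iteration $t$ is

$$\min_{u\in\Omega_t}\ \sum_{i=1}^Nf_{i,t}(u_i)\quad\text{subject to}\quad\sum_{i=1}^Nh_{i,t}(u_i)=0. \tag{3}$$

As the definition of regret requires, (3) is assumed to have a solution $u_t^*$ for every $t$. The data may depend on past decisions, since all estimates below hold along each trajectory.

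## III. PROPOSED ANALYSIS

### A. Distributed Online Optimization

As in [1], the agents communicate over a connected undirected graph, and each averages its own data with those of its neighbors. The weight matrix $W=[w_{ij}]$ is doubly stochastic, with positive entries on the diagonal and on the links, and zeros elsewhere.

Fix $\gamma,\kappa_0,\epsilon_0>0$. For $t\ge1$, set $\kappa_t=\kappa_0t^{-\alpha}$ and $\epsilon_t=\epsilon_0t^{-\beta}$.

**Algorithm 1 (ORRA [1]).** Start from $u_{i,0}\in U_i$ and $\lambda_0,y_0\in\mathbb R^N$ with

$$\sum_iy_{i,0}=\sum_ih_{i,-1}(u_{i,0}). \tag{4}$$

For $t\ge0$, let $\hat\lambda_t=W\lambda_t$ and $\hat y_t=Wy_t$. Agent $i$ picks $g_{i,t}\in\partial f_{i,t}(u_{i,t})$, sets $s_{i,t}=g_{i,t}+\hat\lambda_{i,t}\mathbf 1$, and computes

$$u_{i,t+1}=P_{\Omega_{i,t}}(u_{i,t}-\kappa_ts_{i,t}), \tag{5}$$

$$\lambda_{i,t+1}=(1-\epsilon_t)\hat\lambda_{i,t}+\gamma\kappa_t\hat y_{i,t}, \tag{6}$$

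$$y_{i,t+1}=\hat y_{i,t}+h_{i,t}(u_{i,t+1})-h_{i,t-1}(u_{i,t}), \tag{7}$$

where $P$ denotes Euclidean projection.

**Remark 1.** The initialization in [1] is $\lambda_0=0$ and $y_{i,0}=h_{i,0}(u_{i,0})$. It satisfies (4) with the convention $h_{i,-1}=h_{i,0}$. The implementation in [1] occasionally resets the counter $t$, and its theorem, like ours, concerns a run between resets. Because (7) preserves (4), our analysis also applies to a run that inherits its initial state from the preceding one.

### B. Regret Analysis

Write $u_t,g_t,s_t$ for the stacked vectors, and $\bar\lambda_t,\bar y_t$ for the means of the entries of $\lambda_t,y_t$. Define

$$r_t=\sum_{i=1}^N\big(f_{i,t}(u_{i,t})-f_{i,t}(u_{i,t}^*)\big),\qquad \mathrm{Reg}(T)=\sum_{t=1}^Tr_t,$$

$$\Delta_t=\|u_{t+1}^*-u_t^*\|,\qquad V(T)=\sum_{t=1}^T\frac{\Delta_t}{\kappa_t}.$$

As in [1], regret bounds are upper bounds. Thus "sublinear" means $\limsup_{T\to\infty}\mathrm{Reg}(T)/T\le0$; see Section IV.B.

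**Assumption 1.** There are constants $C_f$ and $C_h$ such that, for all $i$ and $t$:

1. Every subgradient of $f_{i,t}$ at a point of $U_i$ has norm at most $C_f$.
2. $|h_{i,t}|\le C_h$ on $U_i$.

Constants, including those in $O(\cdot)$, depend only on $N,W,D,\theta,C_f,C_h$, the algorithm parameters, $\|\lambda_0\|$, and $\|y_0\|$. During any fixed number of iterations, the state is bounded by such a constant.

The first lemma is a form of Chung's lemma [11].

**Lemma 1.** *Let $p,q\in[0,1]$ and $\eta,K>0$. Suppose that, for all $t\ge t_1\geq1$, we have $2/t\le\eta t^{-q}\le1$ and*

$$0\le z_{t+1}\le(1-\eta t^{-q})z_t+Kt^{-p}.$$

*Then $z_t\le Mt^{q-p}$ for $t\ge t_1$, where $M=\max\{2K/\eta,\ z_{t_1}t_1^{p-q}\}$.*

*Proof.* See Appendix A. ∎

The second lemma contains all that we need about the network. Its first part rests on the tracking identity of [2].

**Lemma 2.** *Let $\alpha,\beta\in(0,1)$. Under Assumption 1, for $t\ge1$ and every $i$,*

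$$N\bar y_{t+1}=\sum_{j=1}^N\mathbf 1^\top(u_{j,t+1}-u_{j,t}^*), \tag{8}$$

$$\bar\lambda_{t+1}-\bar\lambda_t=\gamma\kappa_t\bar y_t-\epsilon_t\bar\lambda_t=O(\kappa_t), \tag{9}$$

$$\hat\lambda_{i,t}=\bar\lambda_{t+1}+O(\kappa_t). \tag{10}$$

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $\alpha,\beta\in(0,1)$, and run Algorithm 1 on the model of Section II over the network of Section III.A. Under Assumption 1, there is a constant $C$ such that, for every $T\ge1$,*

$$\mathrm{Reg}(T)\le C\,(T^{1-\alpha}+T^\alpha)+D\,V(T). \tag{11}$$

*If $\theta>0$, the term $T^\alpha$ can be omitted.*

*Proof.* Put $e_t=\|u_t-u_t^*\|^2\le D^2$. Since $u_t^*\in\Omega_t$, the projection (5) satisfies $\langle u_t-\kappa_ts_t-u_{t+1},\,u_t^*-u_{t+1}\rangle\le0$. Equivalently,

$$\langle s_t,u_{t+1}-u_t^*\rangle\le\frac{e_t-\|u_{t+1}-u_t^*\|^2-\|u_{t+1}-u_t\|^2}{2\kappa_t}. \tag{12}$$

By (10) and (8), the left side of (12) equals

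$$\langle g_t,u_{t+1}-u_t^*\rangle+N\bar\lambda_{t+1}\bar y_{t+1}+O(\kappa_t).$$

Add to (12) the inequality

$$\langle g_t,u_t-u_{t+1}\rangle\le\frac{\|u_{t+1}-u_t\|^2}{2\kappa_t}+\frac{\kappa_t}{2}\|g_t\|^2.$$

Then use (2), together with the bound $\|u_{t+1}-u_t^*\|^2\ge e_{t+1}-2D\Delta_t$ from the triangle inequality. This gives

$$r_t+\theta e_t\le\frac{e_t-e_{t+1}}{2\kappa_t}-N\bar\lambda_{t+1}\bar y_{t+1}+\frac{D\Delta_t}{\kappa_t}+O(\kappa_t). \tag{13}$$

The product in (13) also arises when the mean multiplier is squared. By (9),

$$\bar\lambda_{t+1}^2=(1-2\epsilon_t)\bar\lambda_t^2+2\gamma\kappa_t\bar\lambda_t\bar y_t+O(\kappa_t^2).$$

As $\beta<1$, there is a constant $t_0\ge2$ such that $1-2\epsilon_t\le1-1/t\le\kappa_t/\kappa_{t-1}$ for $t\ge t_0$. For these $t$,

$$-2\gamma\bar\lambda_t\bar y_t\le\frac{\bar\lambda_t^2}{\kappa_{t-1}}-\frac{\bar\lambda_{t+1}^2}{\kappa_t}+O(\kappa_t). \tag{14}$$

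Insert (14), taken at index $t+1$, into (13). With the potential

$$\Phi_t=\frac{e_t}{2\kappa_{t-1}}+\frac{N\bar\lambda_{t+1}^2}{2\gamma\kappa_t}\ \ge0,$$

we obtain, for $t\ge t_0$,

$$r_t\le\Phi_t-\Phi_{t+1}+\Big(\frac1{2\kappa_t}-\frac1{2\kappa_{t-1}}-\theta\Big)e_t+\frac{D\Delta_t}{\kappa_t}+O(\kappa_t). \tag{15}$$

Sum (15) over $t_0\le t\le T$. The potential contributes at most $\Phi_{t_0}=O(1)$. The last two terms contribute at most $DV(T)+O(T^{1-\alpha})$. The terms in $e_t$ contribute at most $D^2/(2\kappa_T)=O(T^\alpha)$. Each of the remaining iterations $t<t_0$ has $r_t\le\sqrt N\,C_fD$. This proves (11).

If $\theta>0$, the coefficient of $e_t$ in (15) is negative from some constant index on, because $1/\kappa_t-1/\kappa_{t-1}\to0$. The terms in $e_t$ then contribute at most $O(1)$. ∎

**Corollary 1 (the theorem of [1]).** *In the setting of Theorem 1, let $0<\alpha\le\beta<1$.*

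1. *If $\theta>0$, or if $4\alpha\le1+2\beta$, then $\mathrm{Reg}(T)\le O(T^{1+2\beta-3\alpha})+DV(T)$.*
2. *If $V(T)=o(T)$, then the regret is sublinear.*

*Proof.* We have $1-\alpha\le1+2\beta-3\alpha$ because $\alpha\le\beta$. The condition $4\alpha\le1+2\beta$ says that $\alpha\le1+2\beta-3\alpha$. Finally, both exponents in (11) are less than one. ∎

**Remark 2.** The simulations in [1] use $(\alpha,\beta)=(1/2,3/4)$. At this point (A) gives only $O(T+V(T))$, whereas (11) gives $O(\sqrt T+V(T))$.

**Remark 3.** The proof in [1] does not use the wear term. It produces a term $O(T^{2\beta-\alpha})$, in its equation (30), that is absent from (A). With this term restored, (A) follows from (11) for all convex costs and all $0<\alpha\le\beta<1$, since $\alpha\le2\beta-\alpha$.

## IV. EXAMPLES

Both examples use $\Omega_{i,t}=[0,2]\times\{0\}$, $a_{i,t}=-1$, and the initialization of Remark 1. They satisfy the hypotheses of Theorem 1, but they do not model the state of charge.

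### A. Case Study 1

We show that (A) fails for general convex costs when $4\alpha>1+2\beta$. Fix $\nu\in(0,\alpha)$, and take $N=2$, $w_{ij}=1/2$, and

$$f_{i,t}=m_t|d_i-1|,\qquad m_0=0,\qquad m_t=m\,t^{\nu-1}\quad(t\ge1).$$

Since $\nu<\alpha$, we can choose $m>0$ so that $\sum_{t\ge1}\kappa_tm_t=1/2$. The unique optimizer always has $d_1=d_2=1$, so $V(T)=0$.

Start from $d_{1,0}=2$ and $d_{2,0}=0$. By induction, $\hat y_t=\lambda_t=0$, and

$$d_{1,t}=1+x_t,\qquad d_{2,t}=1-x_t,\qquad x_t=1-\sum_{k<t}\kappa_km_k\ge\tfrac12.$$

Therefore

$$\mathrm{Reg}(T)=\sum_{t=1}^T2m_tx_t\ge m\,T^\nu.$$

So the exponent $\alpha$ in (11) cannot be lowered when $\theta=0$. If $\alpha\le\beta$ and $4\alpha>1+2\beta$, any $\nu$ strictly between $1+2\beta-3\alpha$ and $\alpha$ contradicts (A). The restriction in Corollary 1 is thus necessary.

### B. Case Study 2

Sublinearity in (B) must be read as an upper bound, because the iterates need not satisfy the balance constraint. Take $N=1$, $\alpha=\beta$, and $\epsilon_0\le1$. Let $\varphi_{1,t}=\ell d_1$ with $\ell=\gamma\kappa_0/\epsilon_0$, and start from $d_{1,0}=0$.

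As long as $d_{1,t}=0$, we have $y_t=-1$, and (6) reads $\lambda_{t+1}=(1-\epsilon_t)\lambda_t-\epsilon_t\ell$. This keeps $\lambda_t\ge-\ell$, and then (5) gives $d_{1,t+1}=0$. Hence $V(T)=0$ and $\mathrm{Reg}(T)=-(\ell+\theta)T$, although the parameter conditions of (B) hold.

## V. CONCLUSION

The tracker of ORRA records the constraint at the new iterate, and the mean multiplier moves by only $O(\kappa_t)$ per iteration. These two facts reduce the regret analysis to the single inequality (15). Under the stated convexity, boundedness, feasibility, and network assumptions, it gives an upper bound whose order does not depend on the damping exponent. The theorem of [1] follows in full for costs with quadratic wear. For general convex costs, its sublinearity assertion always holds, and its rate holds exactly when $4\alpha\le1+2\beta$.

## VI. APPENDIX

### A. Proof of Lemma 1

The bound holds at $t_1$. If it holds at $t$, then $K\le\eta M/2$ gives

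$$z_{t+1}\le\Big(1-\frac\eta2t^{-q}\Big)Mt^{q-p}\le\Big(1-\frac1t\Big)Mt^{q-p}\le M(t+1)^{q-p}.$$

The last step uses $(1+1/t)^{q-p}\ge(1+1/t)^{-1}\ge1-1/t$. ∎

### B. Proof of Lemma 2

Multiplication by $W$ preserves sums. Thus (4) and (7) give

$$N\bar y_{t+1}=\sum_jh_{j,t}(u_{j,t+1}),$$

and in particular $\bar y_t=O(1)$. Subtracting $\sum_jh_{j,t}(u_{j,t}^*)=0$ proves (8). Averaging (6) proves the first equality in (9).

Let $Q$ be the orthogonal projection of $\mathbb R^N$ onto the vectors of mean zero. Double stochasticity gives $QW=WQ$ and

$$\|x\|^2-\|Wx\|^2=\sum_{i,j}w_{ij}\big(x_j-(Wx)_i\big)^2.$$

Since $w_{ii}>0$ and the graph is connected, the right side vanishes only for constant vectors $x$. By compactness, there is $\rho\in[0,1)$ with $\|QWx\|\le\rho\|Qx\|$ for all $x$.

We now apply Lemma 1 three times, for $t$ beyond a suitable constant. First, (7) gives

$$\|Qy_{t+1}\|\le\rho\|Qy_t\|+O(1).$$

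Lemma 1 with $(p,q,\eta)=(0,0,1-\rho)$ shows that $Qy_t$, and hence $y_t$, is bounded. Once $\epsilon_t\le1$, it then follows from (6) that

$$\|Q\lambda_{t+1}\|\le\rho\|Q\lambda_t\|+O(\kappa_t),\qquad |\bar\lambda_{t+1}|\le(1-\epsilon_t)|\bar\lambda_t|+O(\kappa_t).$$

Lemma 1 with $(p,q,\eta)=(\alpha,0,1-\rho)$ and $(\alpha,\beta,\epsilon_0)$ gives, respectively,

$$\|Q\lambda_t\|=O(\kappa_t),\qquad \epsilon_t\bar\lambda_t=O(\kappa_t).$$

The second estimate completes (9). The first gives $|\hat\lambda_{i,t}-\bar\lambda_t|\le\|QW\lambda_t\|=O(\kappa_t)$, which together with (9) proves (10). ∎
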